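# The Asymptotically Exact Sample Complexity of Consistent Learning for Multivalued Multithreshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivalued multithreshold function classifies the points of $\mathbb R^n$ by their position among $k$ parallel hyperplanes. Anthony proved that every consistent hypothesis finder learns such functions, to error $\epsilon$ with confidence $1-\delta$, from $O(((n+k)\ln(k/\epsilon)+\ln(1/\delta))/\epsilon)$ examples. We determine the least sample size with this property up to a factor that tends to 1 as $\epsilon\to0$, uniformly in $n\ge2$, $k\ge1$ and $\delta\le1/2$. Its order is $(n\ln(1/\epsilon)+k+\ln(1/\delta))/\epsilon$, so no logarithm multiplies the number of thresholds. For fixed $n,k,\delta$, the coefficient of $\epsilon^{-1}\ln(1/\epsilon)$ is $\min\{n-1,\lfloor(n+k-1)/2\rfloor\}$. When the thresholds dominate, the sample size is asymptotic to $3k/(2\epsilon)$. One formula covers these cases and all those between them.

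## 1 Introduction

Multivalued multithreshold functions model neurons with finitely many output levels [14], and they are also the linear ranking functions of ordinal regression [13]. Anthony [1] described two ways of finding such a function that agrees with a given sample. His learning theorem [1, Theorem 4.1] gives a sample size beyond which *any* procedure of this kind is likely to return an accurate hypothesis.

We replace that bound by an asymptotically exact one. With $d=\min\{n-1,\lfloor(n+k-1)/2\rfloor\}$, the necessary and sufficient sample size is
$$
\frac{1+o(1)}{\epsilon}\ \inf_{0<s<1}\frac1s\left(d\ln\frac1\epsilon+\ln\frac1\delta+k\ln\frac{2}{(1-s)(2-s)}\right)
$$
as $\epsilon\to0$. The parameters $n$, $k$ and $\delta$ may vary with $\epsilon$ in any way.

The upper bound treats thresholds and weights separately. An extremal inequality for staircase paths gives the largest possible exponential moment of the error caused by one threshold. A geometric argument then shows that varying the weights costs little more than a factor $\epsilon^{-d}$ in probability. For the lower bound we construct a distribution, depending only on $n$ and $k$, on which both effects occur together.

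Section 2 states the result and compares it with earlier work. Sections 3 and 4 prove the two bounds, and Section 5 poses some questions.

## 2 Learning multivalued multithreshold functions

### 2.1 Definitions

Throughout, $n\ge2$ and $k\ge1$. A weight vector $w\in\mathbb R^n$ and thresholds $\theta_1\le\dots\le\theta_k$ define the *$k$-MTF*
$$
h(x)=|\{l:\langle w,x\rangle\ge\theta_l\}|.
$$
Given a target $k$-MTF $t$ and a probability distribution $P$ on $\mathbb R^n$, the *error* of $h$ is $P\{x:h(x)\ne t(x)\}$. A *sample* consists of independent points drawn from $P$ and labelled by $t$. A *consistent hypothesis finder* returns a $k$-MTF that reproduces these labels.

Let $p(m,\epsilon)$ be the supremum, over $P$ and $t$, of the probability that some $k$-MTF of error at least $\epsilon$ is consistent with a sample of length $m$. (This event is a projection of a Borel set, so after completing the measure it is measurable and has a measurable witness.) The function $p$ is nonincreasing in $m$. Put
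$$
m^*(\epsilon,\delta)=\min\{m:p(m,\epsilon)<\delta\}.
$$
Thus $m^*$ is the best sample complexity bound that holds for all consistent hypothesis finders.

### 2.2 Earlier bounds

Anthony's theorem says that a sample longer than
$$
\frac4\epsilon\left((n+k-1)\log_2\frac{12k}{\epsilon}+\log_2\frac4\delta\right) \tag{1}
$$
suffices. Nakamura [13] later showed that the class has graph dimension $\Theta(n+k)$. With the theorem of Blumer *et al.* [3], this gives
$$
m^*=O\left(\frac{(n+k)\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right), \tag{2}
$$
the best earlier order of which we are aware. For fixed $n,k,\delta$, the sampling lemma of Komlós, Pach and Woeginger [10], applied to the growth function bound in [1], gives $m^*\le(n+k-1+o(1))\epsilon^{-1}\ln(1/\epsilon)$. Hanneke's refinement in terms of the star number [7] does not improve (2), since that number is already infinite for halfplanes.

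For $k=1$, Kontorovich and Larsen [11], using a construction close to one of Zhivotovskiy and Hanneke [17], showed that a consistent halfspace can have error of order $n\ln(m/n)/m$. Particular finders can do better: Bousquet *et al.* [4] showed that the support vector machine avoids the logarithm. As in [1], our subject is the guarantee that follows from consistency alone.

### 2.3 The main theorem

We use the notation
$$
d=\min\left\{n-1,\left\lfloor\frac{n+k-1}{2}\right\rfloor\right\},\qquad L=\ln\frac1\epsilon,\qquad A=dL+\ln\frac1\delta,
$$
$$
\psi(s)=\ln\frac{2}{(1-s)(2-s)},\qquad \Phi_k(a)=\inf_{0<s<1}\frac{a+k\psi(s)}{s}.
$$
Note that $n/3\le d<n$. The letters $E,E'$, with or without subscripts, denote independent exponential random variables of mean 1. Since $\max(E,E')$ has the distribution of $E+E'/2$, we have $e^{\psi(s)}=\mathbb E\,e^{s\max(E,E')}$.

**Theorem 2.1** *There are absolute constants $C,\epsilon_0>0$ such that, for all $n\ge2$, $k\ge1$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$,*
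$$
\left|\frac{\epsilon\,m^*(\epsilon,\delta)}{\Phi_k(A)}-1\right|\le C\,\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}. \tag{3}
$$
*Moreover, for all $0<\epsilon\le1/4$ and $0<\delta<1$,*
$$
m^*(\epsilon,\delta)\le\left\lceil\frac4\epsilon\left(d\ln\frac1\epsilon+k+27n+\ln\frac1\delta\right)\right\rceil. \tag{4}
$$

From $\psi(s)\ge3s/2$ and $\psi(1/2)<1$ we get
$$
A+\tfrac32k\le\Phi_k(A)\le2(A+k). \tag{5}
$$
Taking $s$ close to 1, or close to 0, shows that the first inequality is asymptotically an equality when $k/A\to0$, or $A/k\to0$, respectively. Hence the theorem has the following consequence.

**Corollary 2.2** *In the range of (3),*
$$
m^*=\Theta\left(\frac{n\ln(1/\epsilon)+k+\ln(1/\delta)}{\epsilon}\right),
$$
*with absolute implied constants. As $\epsilon\to0$, we have $m^*\sim A/\epsilon$ if $k=o(A)$, and $m^*\sim3k/(2\epsilon)$ if $A=o(k)$.*

When $k\ge A$, this improves (1) by a factor of order $\ln(k/\epsilon)$, and (2) by a factor of order $\ln(1/\epsilon)$. In this range every consistent hypothesis finder is within a constant factor of the best learning algorithm of any kind. Indeed, the points $(l,0,\dots,0)$, $1\le l\le k$, can independently be given labels $l-1$ or $l$. The Natarajan dimension is therefore at least $k$, and so every learner needs $\Omega(k/\epsilon)$ examples for small $\epsilon$ and $\delta$ (see [6]).

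## 3 An upper bound on the sample complexity

### 3.1 A single threshold

Fix the weights and raise $\theta_l$. The mass $F$ of class $l-1$ above the threshold decreases, while the mass $G$ of class $l$ below it increases. The next lemma controls $F+G$ at positions where the sample misses both sets. There need not be a position with $F=G=0$, since the weights may differ from those of the target.

**Lemma 3.1** *Let $(F_i,G_i)$ be a finite sequence in $[0,\infty)^2$, with $F_i$ nonincreasing and $G_i$ nondecreasing. Let*
$$
X=\max\{F_i+G_i:F_i\le E,\ G_i\le E'\},
$$
*where $\max\emptyset=-\infty$. Then $\mathbb E\,e^{sX}\le e^{\psi(s)}$ for $0<s<1$.*

**Proof:** Draw a staircase path through the given points, made of finitely many segments directed leftwards or upwards. Let it arrive from infinity along the horizontal axis and leave to infinity along the vertical axis. The *height* of a point $(F,G)$ of the path is $F+G$, and the point is *feasible* if $F\le E$ and $G\le E'$. The feasible points form a subarc, possibly empty.

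For all but finitely many $y>0$, the path has exactly one point $(f(y),y)$ with second coordinate $y$. Let $V(a)$ be the Lebesgue measure of $\{y>0:f(y)+y<a\}$. Then $V$ is continuous, piecewise linear, nondecreasing and unbounded. It vanishes for $a\le0$, and $V(a)\le a$ for $a\ge0$.

Fix $a$ that is not the height of a corner, and call a maximal subarc of height less than $a$ a *dip*. The dips end precisely where vertical segments cross height $a$, so there are $V'(a)$ of them. Along any dip, $G$ increases by at most $V(a)$.

Suppose that $X\ge a$. Almost surely, the last feasible point is $(f(E'),E')$. The probability that this point is feasible and has height at least $a$ is
$$
\int_{\{y:\,f(y)+y\ge a\}}e^{-y-f(y)}\,dy=\int_a^\infty e^{-x}V'(x)\,dx.
$$
If instead it lies in a dip, then some feasible point precedes the dip. The initial point $(F,G)$ of the dip, which has height $a$, is therefore feasible. In this case $E\ge F$ and $G\le E'\le G+V(a)$, an event of probability $e^{-a}(1-e^{-V(a)})$ for each dip. Consequently
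$$
\operatorname{Prob}(X\ge a)\le\int_a^\infty e^{-x}V'(x)\,dx+e^{-a}\bigl(1-e^{-V(a)}\bigr)V'(a).
$$
Multiply by $se^{sa}$ and integrate over $a\in\mathbb R$. Using $a\ge V(a)$ for $a\ge0$, and substituting $v=V(a)$, we obtain
$$
\begin{aligned}
\mathbb E\,e^{sX}&\le\int_0^\infty e^{-(1-s)a}\bigl(1+s-se^{-V(a)}\bigr)V'(a)\,da\\
&\le\int_0^\infty e^{-(1-s)v}(1+s-se^{-v})\,dv\\
&=\frac{1+s}{1-s}-\frac{s}{2-s}=\frac{2}{(1-s)(2-s)}.\qquad\square
\end{aligned}
$$

### 3.2 Nested families

Fix labelled points $(x_1,y_1),\dots,(x_N,y_N)$, allowing repetitions. A *test* is a pair $(i,l)$ with $1\le l\le k$ and $y_i\in\{l-1,l\}$. The *pattern* of a $k$-MTF is the tuple $(B_1,\dots,B_k)$, where
$$
B_l=\{i:(i,l)\text{ is a test and }\langle w,x_i\rangle<\theta_l\}.
$$
The pattern *fails* the test $(i,l)$ if $y_i=l$ and $i\in B_l$, or if $y_i=l-1$ and $i\notin B_l$. Each index has at most two tests. A correctly classified point gives no failed test. A misclassified point gives exactly one, because the thresholds are ordered.

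A family of patterns is *nested* if, for each $l$, the sets $B_l$ occurring in it form a chain under inclusion. For example, the patterns obtained from one weight vector form a nested family.

**Lemma 3.2** *Select each index independently with probability $1-e^{-\mu}$, and let $0<s<1$. The probability that a given nested family contains a pattern that misclassifies at least $j$ of the points, but no selected point, is at most $e^{k\psi(s)-s\mu j}$.*

**Proof:** Mark the tests of the selected indices. The event is that some pattern of the family fails at least $j$ tests, all unmarked. We first make the marks independent, by the splitting argument of van den Berg and Kesten [2]. Take in turn each index $i$ with two tests, and replace its common mark by two independent marks, each present with probability $1-e^{-\mu}$.

To see that this step does not decrease the probability, condition on all other marks. Call a pattern of the family a *candidate* if it fails at least $j$ tests and fails no marked test of another index. If there is no candidate, or if some candidate passes both tests of $i$, then the marks of $i$ are irrelevant. Otherwise the conditional probability is $e^{-\mu}$ before the step. It is at least $e^{-\mu}$ afterwards, since a candidate fails only one test of $i$.

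We may thus assume that all marks are independent. As $B_l$ increases along its chain, the set of failed tests $(i,l)$ with $y_i=l-1$ shrinks, and the set with $y_i=l$ grows. List the tests of each kind so that those failed always form an initial segment. The first $c$ tests of a list are unmarked with probability $e^{-\mu c}$. We can therefore represent these events as $E_l\ge\mu c$ for the first list and $E_l'\ge\mu c$ for the second.

Let $X_l$ be the variable of Lemma 3.1, formed from $E_l,E_l'$ and the pairs of failure counts along the chain, multiplied by $\mu$. The $X_l$ are independent, and our event implies $\sum_lX_l\ge\mu j$. Markov's inequality for $\exp(s\sum_lX_l)$ gives the result. $\square$

### 3.3 Covering the patterns

We use the following consequence of McMullen's upper bound theorem [12]: a polytope of dimension at most $q$, with at most $f$ facets, has at most
$$
2\sum_{i=0}^{\lfloor q/2\rfloor}\binom fi \tag{6}
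$$
vertices. We combine it with the sampling method of Clarkson and Shor [5], after discarding all but $n-1$ thresholds. This reduction resembles Weibel's reduction of a Minkowski sum to sums of few polytopes [16]. The exponent $\lfloor(n+k-1)/2\rfloor$ also occurs in counting the faces of Minkowski sums [9].

**Lemma 3.3** *Let $0<\epsilon\le1/4$ and $j\ge\max\{2n,k,\epsilon N\}$. The patterns that fail at most $j$ tests can be covered by at most $(10j/n)^{3n}\epsilon^{-d}$ nested families.*

**Proof:** Choose parameters representing each pattern. By lowering the thresholds slightly, perturbing $w$ and rescaling, we may assume that no point lies on a threshold hyperplane and that $w_1=\pm1$. Treat the two signs separately, and put $u=(w_2,\dots,w_n)$.

In the space of pairs $(u,\theta)$, associate with the test $(i,l)$ the hyperplane $\theta_l=\lambda_{il}(u)$, where $\lambda_{il}(u)=\langle w,x_i\rangle+\zeta_{il}$. Add the facet hyperplanes of an axis-parallel cube containing all representatives in its interior. Choose the constants $\zeta_{il}$ so small that no representative changes side, and so that hyperplanes with a common point always have linearly independent normals. The last condition excludes only finitely many proper affine subspaces of values of $(\zeta_{il})$.

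Given a pattern with at most $j$ failures, take a vertex $v=(u,\theta)$ of the cell containing its representative. Exactly $n-1+k$ hyperplanes pass through $v$. Each involves at most one threshold variable, and every threshold variable occurs in at least one of them. Hence at most $n-1$ threshold variables occur more than once. Choose $J\subseteq\{1,\dots,k\}$ of size $\min\{k,n-1\}$ containing their indices, and put $q=n-1+|J|$. Then $q\le2n-2$ and $\lfloor q/2\rfloor=d$.

Let $\mathcal A_J$ be the arrangement in $\mathbb R^q$ formed by the hyperplanes that involve no $\theta_l$ with $l\notin J$. Exactly $q$ of them pass through $v_J=(u,(\theta_l)_{l\in J})$, which is therefore a vertex of $\mathcal A_J$. It lies in the projected cube, and is strictly on the failing side of at most $j$ tests. Call a vertex with these two properties *shallow*.

Record the sign of $w_1$, the set $J$, the vertex $v_J$, and the side on which the cell lies of each of the $q$ hyperplanes through $v_J$. This record determines $B_l$ for $l\in J$. For $l\notin J$, at most one $i$ has $\lambda_{il}(u)=\theta_l$, so $B_l=\{i:\lambda_{il}(u)<c\}$ for some real $c$. Since the record determines $u$, patterns with the same record form a nested family.

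It remains to count shallow vertices. Retain each test of $\mathcal A_J$ independently with probability $\rho=n/j\le1/2$, and intersect the projected cube with the closed passing sides of the retained tests. A given shallow vertex is a vertex of this polytope with probability at least
$$
\rho^q(1-\rho)^j\ge(n/j)^{2n}4^{-n}.
$$
If the polytope is defined by $f$ inequalities, then (6) bounds its number of vertices by $2\epsilon^{-d}(1+\epsilon)^f$. Also
$$
\mathbb E(1+\epsilon)^f\le(1+\epsilon)^{2q}(1+\rho\epsilon)^{2N}\le e^{3n}.
$$
So there are at most $2(4e^3)^n(j/n)^{2n}\epsilon^{-d}$ shallow vertices for each sign and each $J$.

There are two signs, at most $\rho^{-n}(1+\rho)^k\le(ej/n)^n$ choices of $J$, and at most $2^{2n-2}$ choices of sides. The number of records is therefore at most $(16e^4)^n(j/n)^{3n}\epsilon^{-d}$, and $16e^4<10^3$. $\square$

### 3.4 The probability of a large error

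We now regard the sample as a small part of a much larger one, as in [10]. We use the fact that a binomial variable $Z$ of mean $a$ satisfies $\operatorname{Prob}(Z\ge\lfloor a\rfloor)\ge1/2$ and $\operatorname{Prob}(Z\le\lceil a\rceil)\ge1/2$; see [8].

**Theorem 3.4** *If $0<\epsilon\le1/4$, $\epsilon m\ge n+k$ and $0<s<1$, then*
$$
p(m,\epsilon)\le\left(\frac{10\epsilon m}{n}\right)^{6n}\epsilon^{-d}\,e^{k\psi(s)-s\epsilon m}.
$$

**Proof:** Fix $P$ and $t$, and let $p$ be the corresponding probability of a consistent hypothesis with error at least $\epsilon$. Put
$$
\tau=\epsilon m/n>1,\qquad K=\lceil\tau\rceil+1\ge3,\qquad N=Km,\qquad j=\lfloor\epsilon(N-m)\rfloor,
$$
and define $\mu$ by $1-e^{-\mu}=1/K$. Then
$$
2(n+k)\le j\le2n\tau^2,\qquad 2j\ge\epsilon N,\qquad \mu j\ge\frac jK\ge\epsilon m-\frac{\epsilon m+1}{K}\ge\epsilon m-n. \tag{7}
$$

Draw a sample of length $N$, and select each index independently with probability $1/K$. Let $\mathcal B$ be the event that some $k$-MTF misclassifies at least $j$ points but no selected point.

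With probability at least $1/2$, at most $m$ indices are selected. Given any such set of indices, the selected points admit a consistent hypothesis of error at least $\epsilon$ with probability at least $p$. Choose one, using only those points. With conditional probability at least $1/2$, it misclassifies at least $j$ of the others. Hence $p\le4\operatorname{Prob}(\mathcal B)$.

Next condition on the $N$ labelled points, and group the patterns according to the interval $[ij,(i+1)j)$ containing their number of failures. Lemmas 3.2 and 3.3 give
$$
\operatorname{Prob}(\mathcal B)\le\sum_{i\ge1}\left(\frac{10(i+1)j}{n}\right)^{3n}\epsilon^{-d}e^{k\psi(s)-s\mu ij}.
$$
If $s\mu j\ge3n$, then $i+1\le2e^{(i-1)/2}$ shows that the $i$th term is at most $e^{-3n(i-1)/2}$ times the first. Thus
$$
\operatorname{Prob}(\mathcal B)\le2(20j/n)^{3n}\epsilon^{-d}e^{k\psi(s)-s\mu j}.
$$
If $s\mu j<3n$, the same inequality holds because its right side exceeds 1. The theorem now follows from (7) and $8e^n40^{3n}\le10^{6n}$. $\square$

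**Proof of the upper bounds in Theorem 2.1:** The inequality $\ln z\le z/240+\ln240-1$ gives $6n\ln(10\epsilon m/n)<\epsilon m/4+27n$. With $s=1/2$, Theorem 3.4 yields
$$
p(m,\epsilon)<\exp(dL+k+27n-\epsilon m/4),
$$
which proves (4).

For (3), write $\Phi=\Phi_k(A)$. The infimum defining $\Phi$ is attained, at a point $s$ satisfying
$$
A=k(s\psi'(s)-\psi(s))=k\int_0^sx\psi''(x)\,dx.
$$
Since $\psi''<5$ on $[0,1/2]$, either $s>1/2$ or $A\le4ks^2$. In both cases $s\ge\frac12\sqrt{A/(A+k)}$. Put $z=(A+k)/n$, so that $z\ge A/n\ge L/3$. By (5),
$$
s\Phi\ge\tfrac12\sqrt{A(A+k)}\ge\tfrac n2\sqrt{Lz/3}.
$$

Let $\beta=37\ln(20L)/L$, and take $\epsilon_0$ small enough that $L\ge3$ and $\beta\le1$. For $m=\lceil(1+\beta)\Phi/\epsilon\rceil$ we have $n+k\le\epsilon m\le6nz$. As $s\Phi=A+k\psi(s)$, Theorem 3.4 gives
$$
p(m,\epsilon)\le\delta\exp\bigl(6n\ln(60z)-\beta s\Phi\bigr).
$$
The function $\ln(60z)/\sqrt z$ decreases for $z\ge1$, so
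$$
\frac{6n\ln(60z)}{s\Phi}\le\frac{12\sqrt3\,\ln(60z)}{\sqrt{Lz}}\le\frac{36\ln(20L)}{L}<\beta.
$$
Therefore $p(m,\epsilon)<\delta$, and $\epsilon m^*\le(1+\beta)\Phi+\epsilon$, as required. $\square$

## 4 A matching lower bound

### 4.1 A target and a distribution

Lemma 3.1 suggests that each threshold should be able to choose between two independent gaps in the sample, one on either side of it. We arrange this by placing it between two parabolas. The weights determine where the parabolas are cut, so they can search for unusually large gaps. When there are few thresholds, we use the spare weights on a moment curve, as in the classical construction of cyclic polytopes. Convex curves in separate coordinate planes were used for halfspaces in [11].

If $k\ge n-1$, put $r=2$ and $b=\lfloor k/d\rfloor$. Otherwise put $r=b=1$.

**Lemma 4.1** *There are a $k$-MTF $t$ and $rbd$ disjoint curves in $\mathbb R^n$, each injectively parametrized by $(0,1)$, with the following property. The curves form $d$ groups, and each group consists of $b$ bundles of $r$ curves. Choose a centre $c_j$ for each group $j$. In each bundle of that group, choose one curve and an open parameter interval centred at $c_j$ and contained in $(0,1)$. Then some $k$-MTF disagrees with $t$ on the chosen arcs, and agrees with $t$ on the rest of the curves, except possibly at the ends of the arcs.*

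**Proof:** Let $e_0,\dots,e_{n-1}$ be the standard basis.

Suppose first that $k\ge n-1$, so $d=n-1$. Divide the indices $1,\dots,bd$ into $d$ groups of size $b$. For $l$ in group $j$, take the bundle
$$
\gamma_l^{\pm}(\sigma)=7l\,e_0\pm\bigl((\sigma^2+2)e_0+\sigma e_j\bigr).
$$
Let $t$ have weight vector $e_0$ and thresholds $7l$, $1\le l\le k$. It labels $\gamma_l^+$ by $l$ and $\gamma_l^-$ by $l-1$. For $w=e_0-2\sum_jc_je_j$,
$$
\langle w,\gamma_l^\pm(\sigma)\rangle=7l\pm\bigl((\sigma-c_j)^2+2-c_j^2\bigr).
$$
If the chosen interval has radius $\rho_l$, put $\theta_l=7l\pm(\rho_l^2+2-c_j^2)$, with the sign of the chosen curve. For $l>bd$, put $\theta_l=7l$. In these two formulae the quantities following $\pm$ lie in $(1,3)$. So the thresholds are increasing, only $\theta_l$ can cause an error on bundle $l$, and it cuts off exactly the chosen arc, possibly with its ends.

Now suppose that $k<n-1$, so $k\le d$ and $2d-k\le n-1$. For $l<k$, use the single curve $\gamma_l^+$ with $j=l$, and choose $w_0,w_l,\theta_l$ as before. Put $q=d-k+1$. The remaining curves are the restrictions of
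$$
\Gamma(\sigma)=(R+\sigma^{2q})e_0+\sum_{i=1}^{2q-1}\sigma^ie_{k-1+i}
$$
to $(0,1),(1,2),\dots,(q-1,q)$, where $R$ is large. The last coordinate used has index $2d-k\le n-1$. The target is as before, except that its last threshold is $R$, so it labels $\Gamma$ by $k$.

By the choice of $w_k,\dots,w_{2d-k}$ and $\theta_k$, we can make $\langle w,\Gamma(\sigma)\rangle-\theta_k$ any monic polynomial of degree $2q$. Take its roots to be the ends of the $q$ chosen intervals. It is then negative exactly on those intervals. Its coefficients are bounded in terms of $q$ alone. Hence a sufficiently large $R$ makes $\theta_k$ and all values $\langle w,\Gamma(\sigma)\rangle$, $0<\sigma<q$, exceed $7k$ for every choice of intervals. The thresholds are then increasing, and there are no other errors. $\square$

Let $P$ be the distribution obtained by choosing one of the curves uniformly, and then choosing its parameter uniformly.

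### 4.2 Sums of exponential variables

We need a converse to Chernoff's bound that is uniform in the number of summands and survives truncation. We use the facts that convolutions of log-concave densities are log-concave, and that such densities have log-concave tail functions [15].

**Lemma 4.2** *Let $\xi_1,\dots,\xi_b$ be independent copies of $\max(E,E')$, with sum $S$. Let $\alpha>1$, and define $y$ by $\operatorname{Prob}(S\ge y)=e^{-\alpha}$. Then*
$$
y\ge\Phi_b(\alpha-1-\ln\alpha).
$$
*Furthermore, if $L>1$ and $T\ge Ly/b$, then*
$$
\operatorname{Prob}\left(\sum_{i=1}^b\min(\xi_i,T)\ge(1-1/L)y\right)\ge\tfrac12e^{-\alpha}.
$$

**Proof:** Represent $\xi_i$ as $E_i+E_i'/2$. The function $\ln\operatorname{Prob}(S\ge z)$ is concave, and its tangent at $y$ has slope $-\lambda$ for some $\lambda>0$. Thus $\operatorname{Prob}(S\ge z)\le e^{-\alpha-\lambda(z-y)}$ for all $z$, and $S$ is stochastically dominated by $y+(E-\alpha)/\lambda$. For $s=\lambda(1-1/\alpha)$, it follows that
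$$
\mathbb E\,e^{sS}\le\alpha\,e^{sy-\alpha+1}.
$$
This expectation is finite, so $s<1$. Taking logarithms gives $b\psi(s)+\alpha-1-\ln\alpha\le sy$, which proves the first assertion.

For the second, condition on $U=\sum_iE_i$ and $U'=\sum_iE_i'$, and suppose that $S=U+U'/2\ge y$. The vector $(E_i/U)$ is uniform on the standard simplex, so the conditional second moment of $E_i$ is $2U^2/(b(b+1))$, and likewise for $E_i'$. By Minkowski's inequality, the variables $\xi_i'=y\xi_i/S$ have conditional second moments at most $2y^2/b^2$. They satisfy $\xi_i'\le\xi_i$ and $\sum_i\xi_i'=y$.

Since $(x-T)_+\le x^2/(4T)$, the conditional expectation of $\sum_i(\xi_i'-T)_+$ is at most $y^2/(2bT)\le y/(2L)$. With conditional probability at least $1/2$ this sum is at most $y/L$, and then $\sum_i\min(\xi_i,T)\ge y-y/L$. $\square$

### 4.3 Completing the proof

**Proof of the lower bound in Theorem 2.1:** Put $\eta=(\ln L)/L$. All implied constants below are absolute, and $\epsilon$ is smaller than a suitable absolute constant. Set
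$$
\alpha=\frac Ad-\ln(16L^2),\qquad M=\left\lfloor\frac1{4L\epsilon}\right\rfloor\ge\frac1{8L\epsilon}.
$$
If $r=2$, let $y$ be given by Lemma 4.2 and put $g=bd$. If $r=1$, put $y=\alpha$ and $g=0$. In both cases $0\le k-g\le d$.

We first compare $dy$ with $\Phi_k(A)$. Since $A/d\ge L$, we have $\alpha-1-\ln\alpha\ge(1-O(\eta))A/d$. The definition of $\Phi$ gives $\Phi_0(a)=a$, $d\,\Phi_b(a)=\Phi_{bd}(da)$, and $\Phi_g(ca)\ge c\,\Phi_g(a)$ for $0<c\le1$. So in both cases $dy\ge(1-O(\eta))\Phi_g(A)$.

To pass from $g$ to $k$, take any $s\in(0,1)$ and put $s'=s(1-d/A)$. Then $\psi(s')\le\ln(2A/d)$, and $\psi(s')/s'\le\psi(s)/s$ by convexity. Using $s'$ in the definition of $\Phi_k(A)$, we find
$$
\Phi_k(A)\le\frac{A+d\ln(2A/d)}{s(1-d/A)}+\frac{g\psi(s)}{s}\le(1+O(\eta))\frac{A+g\psi(s)}{s}.
$$
Taking the infimum over $s$ shows that
$$
dy\ge(1-O(\eta))\Phi_k(A). \tag{8}
$$

Now draw from $P$ a sample whose length is a Poisson variable of mean
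$$
\nu=(1-17/L)\,dy/\epsilon.
$$
Divide $(0,1)$ into $M$ equal *windows*. For each curve and window, take the longest open interval that lies in the window, is concentric with it, and gives an arc containing no sample point. The $P$-measures of these arcs, multiplied by $\nu$, are independent copies of $\min(E,T)$, where
$$
T=\frac{\nu}{rbdM}\ge\frac{y}{4bM\epsilon}\ge\frac{Ly}{b}.
$$
For a given group and window, take the largest of these variables in each bundle, and call the sum over the bundles the *score*. Suppose that we can choose one window for each group so that the scores total more than $\nu\epsilon$. After shortening the arcs slightly, Lemma 4.1 then supplies a consistent $k$-MTF of error at least $\epsilon$.

Each score is at least $(1-1/L)y$ with probability at least $e^{-\alpha}/2$. For $r=2$ this is Lemma 4.2, and for $r=1$ it follows from $T\ge y=\alpha$. Say that a group *succeeds* if one of its windows has such a score. The groups succeed independently. Since $e^{-\alpha}=16L^2\epsilon\,\delta^{1/d}$, each succeeds with probability at least
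$$
1-\exp(-Me^{-\alpha}/2)\ge1-\exp(-L\delta^{1/d}).
$$
If at most $16d/L$ groups fail, we obtain a total score of at least $(1-16/L)(1-1/L)dy>\nu\epsilon$. We claim that this happens with probability at least $3\delta/2$.

If $\delta^{1/d}\ge1/4$, each group fails with probability at most $e^{-L/4}\le4/L$. By Markov's inequality, at most $16d/L$ groups fail with probability at least $3/4\ge3\delta/2$. If $\delta^{1/d}<1/4$, we use $1-e^{-Lz}\ge3z$, which holds by concavity for $0\le z\le1/4$ and $L\ge6$. It shows that all groups succeed with probability at least $3^d\delta$. This proves the claim.

Finally, let $m=\lfloor(1-1/L)\nu\rfloor$. By (5) and (8), $\nu\ge A/(2\epsilon)$. The Chernoff bound for a Poisson variable shows that the sample has fewer than $m$ points with probability at most
$$
\exp\left(-\frac{\nu}{2L^2}\right)\le\exp\left(-\frac{A}{4\epsilon L^2}\right)\le e^{-A}\le\frac\delta2.
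$$
A hypothesis consistent with a longer sample is consistent with its first $m$ points, so $p(m,\epsilon)\ge3\delta/2-\delta/2=\delta$. Hence $m^*\ge m+1$, and
$$
\epsilon m^*\ge(1-1/L)(1-17/L)\,dy\ge(1-O(\eta))\Phi_k(A).\qquad\square
$$

## 5 Some open questions

The upper bounds apply to both consistent hypothesis finders in [1]. The lower bound, however, uses a finder that seeks out large gaps in the sample, and it does not describe the behaviour of any particular natural procedure.

**Question:** Is the term $n\ln(1/\epsilon)/\epsilon$ necessary for the incremental finder of [1], derived from the procedure of Obradović and Parberry [14]?

For fixed $n$, $k$ and $\delta$, Theorem 2.1 gives $\epsilon m^*=d\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))$. Our arguments do not identify the second term.

**Question:** Does $(\epsilon m^*-d\ln(1/\epsilon))/\ln\ln(1/\epsilon)$ converge as $\epsilon\to0$, and if so, how does the limit depend on $n$ and $k$?
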